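# A Linear Law for the Exact Augmented Lagrangian Penalty in Random Distributed Non-Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest penalty $\rho^*$ for which the quadratic augmented Lagrangian of a distributed non-convex program has a saddle point is studied as the number $N$ of agents grows. The programs are the random sphere-constrained problems on which Hours and Jones tested their decomposition algorithm, taken with Gaussian data. On every connected network of bounded degree, it is proven that a large penalty $\rho$ closes the duality gap with probability between $e^{-CN/\rho}$ and $e^{-cN/\rho}$. Below this linear scale, no multiplier brings the residual of an exact inner minimisation under a floor of order $1/(\rho+\sqrt{\log N})$. On a chain with inactive bounds, $N/\rho^*$ converges to an exponential law, whose rate is given by the first two derivatives of the perturbation function.

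## I. Introduction

Large networks of coupled sub-systems are commonly optimised by Lagrangian decomposition. For non-convex programs, a quadratic penalty is added in order to remove the duality gap. Hours and Jones [1] built a two-level method on this idea, in which a multiplier loop drives a block-coordinate descent (BCD) scheme. All agents share one penalty parameter, and the BCD steps shrink as it grows. The method was tested on random chains of twenty agents. As every agent only meets its neighbours, one may hope that a penalty which suits a short chain also suits a long one. We therefore ask *how large the penalty must be, as a function of the number $N$ of agents, for a random instance to have no duality gap*.

A finite exact penalty is known to exist under uniqueness and second-order conditions [2], [3], and conditions of this kind are generic in semi-algebraic optimisation [4]. These results do not estimate the penalty, and the local theory [5], [6] only concerns a neighbourhood of the solution. For mixed-integer programs, exactness is obtained with non-smooth penalties [7], whose weight has polynomial encoding length [8]. Bounds that do not depend on $N$ are available for the gap of separable programs with a fixed number of dualised constraints [9], and for local sensitivity under regularity assumptions that are uniform in $N$ [10]. For some dense random quadratic programs, a convex relaxation is even exact with high probability [11]. We know of no earlier result on the order or the distribution of the exact quadratic penalty in a growing network.

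We show that the smallest exact penalty $\rho^*$ satisfies

$$e^{-CN/\rho}\le \mathbb P(\rho^*\le\rho)\le e^{-cN/\rho}\qquad\text{for all }N\ge3,\ \rho\ge C, \tag{1}$$

on every connected graph of bounded degree. No weak coupling is assumed, and the bounds on the variables may be active. Thus $\rho^*$ is of order $N$. On a chain with inactive bounds, we also prove that $\mathbb P(\rho^*\le N/s)\to e^{-\kappa s}$ and identify $\kappa$. These statements concern global minimisers of the inner problem. They do not conflict with the local analysis of [1], where only critical points are required.

Each result is obtained by moving the data injectively and comparing volumes. The first map is a continuous form of the isolation argument of [12], [13]. Related growth estimates for minimisers of random chains appear in [14]. The second map acts on groups of three agents that hesitate between two configurations. The third adapts the contact-set argument of Alexandrov, Bakelman and Pucci [15].

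Section II collects standard tools, and Section III defines the programs. The two halves of (1) are proven in Sections IV and V, and the limit law in Section VI. Section VII gives an example.

## II. Background

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ the operator norm. Every positive semidefinite block matrix $G$ satisfies $\|G_{jk}\|_{\rm op}^2\le\|G_{jj}\|_{\rm op}\|G_{kk}\|_{\rm op}$ and $\|G\|_{\rm op}\le\sum_j\|G_{jj}\|_{\rm op}$.

**Lemma 1 (Minima of affine functions [16]).** *Let $m(\omega)=\min_{q\in Q}\{\langle\omega,f(q)\rangle+f_0(q)\}$, with $Q$ compact and $f,f_0$ continuous. Then $m$ is concave and almost everywhere differentiable. It is differentiable exactly where all minimisers share the same $f(q)$, which is then its gradient.*

**Lemma 2 (Semi-algebraic maps [17]).** *The largest open set on which a semi-algebraic function $\mathbb R^n\to\mathbb R$ is $C^2$ is semi-algebraic, and its complement has dimension less than $n$. The domain of a semi-algebraic map is a finite union of $C^1$ manifolds, on each of which the map is $C^1$.*

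**Lemma 3 (Area formula [18]).** *Let $\Phi$ be a $C^1$ map from an open subset of $\mathbb R^n$ to $\mathbb R^n$. If almost every point has at most one preimage in the measurable set $B$, then $\int_{\Phi(B)}f=\int_B(f\circ\Phi)\,|\det D\Phi|$ for all measurable $f\ge0$.*

## III. Problem formulation

Fix a connected graph on $\{1,\dots,N\}$, $N\ge3$. Let $\mathcal I$ consist of the pairs $(i,i)$ and of one pair $(i,j)$ per edge. We write $i\in e$ if $i$ is an entry of $e\in\mathcal I$. With $x_i\in\mathbb R^d$ and data $\omega=(H_e)_{e\in\mathcal I}$, consider

$$\begin{aligned}&\text{minimise}\quad J_\omega(x):=\sum_{e=(i,j)\in\mathcal I}x_i^\top H_ex_j\\&\text{s.t.}\quad h_i(x):=\|x_i\|^2-1=0,\ \ i\in\{1,\dots,N\},\qquad x\in\mathcal Z:=[-b,b]^{dN}.\end{aligned} \tag{2}$$

On a chain, this is the test problem of [1]. Its radius $a$ has been normalised to one, which divides $b$ by $a$ and multiplies the penalty by $a^2$. The law of the data is not specified in [1], and we take it to be Gaussian.

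**Assumption 1 (Network and data).** All degrees are at most $\Delta$. Moreover, $d\ge2$, $b>1/\sqrt2$ and $b\neq1$. The entries of all $H_e$ are independent standard normal variables.

Positive constants $c,C$ depend only on $d,b,\Delta$ and may change from line to line. The feasible set is denoted by $\mathcal X$, the optimal value by $V(\omega)$ and a global minimiser by $z$. We set

$$R_i:=1+\sum_{e\ni i}\|H_e\|,\qquad R:=\max_iR_i,$$

so that $R\le C\sqrt{\log N}$ with probability tending to one.

Let $\phi_{(i,j)}(x):=x_ix_j^\top$. Then $J_\omega=\langle\omega,\phi\rangle$, and $\|\phi_e\|=1$ on $\mathcal X$. Let $\Omega$ be the largest open set on which $V$ is $C^2$. By Lemmas 1 and 2, it has full measure, and on it $\nabla V=\phi(z)$ and $S:=-\nabla^2V\succeq0$. For $y\in\mathcal X$ and a sign $\varepsilon$,

$$\begin{aligned}\|y_i-\varepsilon z_i\|&\le\|\phi_{(i,i)}(y)-\phi_{(i,i)}(z)\|&&\text{if }\varepsilon y_i^\top z_i\ge0,\\ \|y_j-\varepsilon z_j\|&\le\|y_i-\varepsilon z_i\|+\|\phi_e(y)-\phi_e(z)\|&&\text{if }e\text{ joins }i\text{ and }j.\end{aligned} \tag{3}$$

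The first line follows by expanding the squares, and the second from the triangle inequality.

A feasible $x_i$ has at most one active bound, and none if $b>1$. The gradients of its active constraints are uniformly independent. Hence $z$ has unique multipliers, which satisfy

$$\nabla_iJ_\omega(z)+2\mu_i^*z_i+\lambda_i=0,\qquad|\mu_i^*|+\|\lambda_i\|\le CR_i. \tag{4}$$

Here $\lambda_i$ is supported on the active coordinate of $z_i$, and vanishes if there is none. As in [1], only the equality constraints are penalised:

$$L_\rho(x,\mu):=J_\omega(x)+\mu^\top h(x)+\frac\rho2\|h(x)\|^2.$$

**Definition 1 (Exact penalty).** A number $\rho\ge0$ is *exact* if $\min_{x\in\mathcal Z}L_\rho(x,\mu)=V(\omega)$ for some $\mu$. The infimum of the exact penalties is denoted by $\rho^*$.

For such a pair $(\rho,\mu)$, the point $z$ minimises $L_\rho(\cdot,\mu)$, which forces $\mu=\mu^*$. Consequently,

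$$\rho^*\le\rho\iff L_\rho(x,\mu^*)\ge V(\omega)\ \text{ for all }x\in\mathcal Z. \tag{5}$$

Put $b':=(b+1/\sqrt2)/2$ if $b<1$, and $b':=\infty$ if $b>1$.

**Lemma 4 (Change of radius).** *There is $\theta_0\in(0,1]$ with the following property. Every $y\in[-b,b]^d$ with $|\log\|y\|^2|\le\theta_0$ lies on a curve $\gamma_y:[-\theta_0,\theta_0]\to[-b,b]^d$ such that*

$$\gamma_y(0)=y,\qquad\|\gamma_y(\theta)\|^2=e^\theta\|y\|^2,\qquad\|\gamma_y'\|+\|\gamma_y''\|\le C.$$

*If $\|y\|_\infty<b'$, then $\gamma_y(\theta)=e^{\theta/2}y$. Any coordinate of $y$ of modulus at least $b'$ is constant along $\gamma_y$.*

*Proof.* For small $\theta_0$, the radial curve stays in the box when $\|y\|_\infty<b'$. Otherwise $b<1$, and exactly one coordinate $y_k$ has modulus at least $b'$, because $2b'^2>1$. Keep it, and multiply the other coordinates by

$$\big((e^\theta\|y\|^2-y_k^2)/(\|y\|^2-y_k^2)\big)^{1/2}.$$

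Both terms of the fraction are at least $e^{-2\theta_0}-b^2>0$. The rescaled coordinates have modulus at most $(e^{2\theta_0}-b'^2)^{1/2}<b$. ∎

The perturbation function is written in logarithmic variables:

$$p_\omega(\theta):=\min\{J_\omega(x)\mid x\in\mathcal Z,\ \|x_i\|^2=e^{\theta_i}\text{ for all }i\}. \tag{6}$$

If $\|x_i\|^2=e^{\theta_i}$ for all $i$, then $L_\rho(x,\mu)=J_\omega(x)+\psi(\theta)$, where

$$\psi(\theta):=\sum_i\Big[\mu_i(e^{\theta_i}-1)+\frac\rho2(e^{\theta_i}-1)^2\Big].$$

Finally, let $T_\theta$ multiply every $H_{(i,j)}$ by $e^{(\theta_i+\theta_j)/2}$. A change of radii can then be transferred to the data:

$$J_{T_\theta\omega}(x)=J_\omega(e^{\theta_1/2}x_1,\dots,e^{\theta_N/2}x_N). \tag{7}$$

## IV. Upper bound: Isolation of the minimiser

### A. Description of the map

Given weights $w_e\ge0$, define on $\Omega$

$$\Psi_w(\omega):=\big(H_e-w_e\phi_e(z)\big)_{e\in\mathcal I}.$$

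This map deepens the well in which the minimiser lies, without moving it.

**Lemma 5 (Isolation map).** *The map $\Psi_w$ is a $C^1$ injection of $\Omega$ into itself, with Jacobian determinant at least one, and $\nabla V\circ\Psi_w=\nabla V$. For $\omega'=\Psi_w(\omega)$,*

$$J_{\omega'}(y)-J_{\omega'}(z)\ge\frac12\sum_ew_e\|\phi_e(y)-\phi_e(z)\|^2\quad\text{for all }y\in\mathcal X. \tag{8}$$

*Proof.* As $\|\phi_e\|=1$, the two sides of (8) differ by $J_\omega(y)-J_\omega(z)\ge0$. All minimisers for $\omega$ share the same $\phi$, so $\omega$ and $\omega'$ have the same minimisers. Hence $\omega'$ determines $\omega$, and $\nabla V(\omega')=\nabla V(\omega)$ by Lemma 1. Viewing $w$ as a diagonal matrix, the Jacobian determinant is $\det(I+w^{1/2}Sw^{1/2})\ge1$. The inverse function theorem then shows that $\nabla V$ is $C^1$ near $\omega'$. ∎

**Lemma 6 (Growth implies exactness).** *There is a constant $C_1$ with the following property. Suppose that an instance satisfies (8) at a minimiser $z$, that $\rho\ge C_1R$, and that $w_e\ge C_1R_i^2/\rho$ whenever $i\in e$. Then $\rho^*\le\rho$ for this instance.*

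*Proof.* Let $x\in\mathcal Z$ and $h_i:=h_i(x)$. Put $y_i:=\gamma_{x_i}(-\log\|x_i\|^2)$ if $|\log\|x_i\|^2|\le\theta_0$, and $y_i:=z_i$ otherwise. Then $y\in\mathcal X$ and $\|x_i-y_i\|\le C|h_i|$. Define

$$D_i^2:=\sum_{e\ni i}\|\phi_e(y)-\phi_e(z)\|^2,$$

and choose signs with $\varepsilon_iy_i^\top z_i\ge0$. The gradient $\nabla_iL_0(\cdot,\mu^*)$ is linear in $x_i$ and its neighbours. Hence (3) and (4) give

$$\|\nabla_iL_0(y,\mu^*)+\varepsilon_i\lambda_i\|\le CR_iD_i.$$

Suppose that $\lambda_i^\top(x_i-y_i)\ne0$, and let $k$ be the active coordinate of $z_i$. By Lemma 4, either $|h_i|\ge c$ or $|x_{i,k}|<b'$. In the second case, $b-b'\le\|x_i-\varepsilon_iz_i\|\le D_i+C|h_i|$. So $D_i+|h_i|\ge c$ in both cases, and we always have

$$|\lambda_i^\top(x_i-y_i)|\le CR_i|h_i|(D_i+|h_i|).$$

Expanding the quadratic function $L_0(\cdot,\mu^*)$ at $y$ now yields

$$L_0(x,\mu^*)\ge J(y)-C\sum_iR_i(D_i|h_i|+h_i^2).$$

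Every $e$ contains at most two agents, so (8) implies

$$L_\rho(x,\mu^*)-V\ge\sum_i\Big[\frac{C_1}{4\rho}R_i^2D_i^2-CR_iD_i|h_i|+\Big(\frac\rho2-CR_i\Big)h_i^2\Big].$$

Every bracket is non-negative if $C_1\ge\max\{4C,4C^2\}$. ∎

### B. Probabilistic analysis

**Theorem 1 (A linear penalty suffices).** *For all $\rho\ge C$, one has $\mathbb P(\rho^*\le\rho)\ge e^{-CN/\rho}$.*

*Proof.* Since $e^{-\|H\|^2/2}=\int_{\|H\|}^\infty me^{-m^2/2}\,dm$, the data can be generated in two steps. First draw independent radii $m_e$ with density proportional to $m^{d^2+1}e^{-m^2/2}$. Then draw each $H_e$ uniformly from the ball of radius $m_e$. Put

$$\bar R_i:=1+\sum_{e\ni i}m_e\ge R_i,\qquad w_e:=\frac{C_1}\rho\max_{i\in e}\bar R_i^2.$$

Let $\mathcal M$ be the event that all $m_e$ lie in $[\rho^{-1/4},\rho^{1/4}]$. One radius fails with probability at most $C\rho^{-3/2}$, so $\mathbb P(\mathcal M)\ge e^{-CN/\rho}$ for large $\rho$. On $\mathcal M$, and for large $\rho$, we have $\rho\ge C_1\max_i\bar R_i$ and $w_e/m_e\le C\rho^{-1/4}\le1/2$.

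Fix such radii. The map $\Psi_w$ sends almost all of the product of the balls of radii $m_e-w_e$ into the product of the balls of radii $m_e$, and it does not decrease volume. By Lemmas 5 and 6, $\rho^*\le\rho$ on the image. Therefore

$$\mathbb P(\rho^*\le\rho\mid m)\ge\prod_e(1-w_e/m_e)^{d^2}\ge\exp\Big(-2d^2\sum_ew_e/m_e\Big).$$

Given $\mathcal M$, the radii are independent, with densities at most twice the original ones. Thus $\mathbb E[w_e/m_e\mid\mathcal M]\le C/\rho$, and Jensen's inequality ends the proof. ∎

## V. Lower bound: Three-agent switches

### A. Description of a switch

Let $u:=(1,1,0,\dots,0)^\top/\sqrt2$ and $v:=(1,-1,0,\dots,0)^\top/\sqrt2$. Consider three distinct agents $j,k,l$, where the *centre* $k$ is adjacent to $j$ and $l$. Their *block* consists of all $H_e$ such that $e$ meets $\{j,k,l\}$. Let $\sigma^0$ be a value of the block whose contribution to the cost is

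$$J^0(x_j,x_k,x_l):=-2(v^\top x_k)^2+(u^\top x_j)(2u+v)^\top x_k+(u^\top x_l)(2u-v)^\top x_k. \tag{9}$$

The $k$-th coordinate vector of $\mathbb R^N$ is denoted by $\mathbf 1_k$.

**Lemma 7 (Two states).** *There is a constant $\delta\in(0,\theta_0]$ with the following property. Let the block equal $T_{\alpha\mathbf 1_k}\sigma$, with $|\alpha|\le1$ and $\|\sigma-\sigma^0\|\le\delta$, the other data being arbitrary. Let $x$ attain $p_\omega(\theta)$, where $\|\theta\|_\infty\le\delta$, and put $g_k:=\frac12x_k^\top\nabla_kJ_\omega(x)$. Then $\|x_k\|_\infty<b'$, and one of the following holds:*

- *state $+1$: $\ g_k>-9/4$ and $\alpha<1/2$;*
- *state $-1$: $\ g_k<-11/4$ and $\alpha>-1/2$.*

*Proof.* First take $\delta=0$ and ignore the box. Put $r:=e^{\alpha/2}$, $y_u:=r|u^\top x_k|$ and $y_v:=r|v^\top x_k|$. Minimising $J^0(x_j,rx_k,x_l)$ over $x_j$ and $x_l$ leaves the smaller of the two left-hand sides in

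$$-2y_v^2-4y_u\ge-2r^2-2+2(1-y_u)^2,\qquad-2y_v^2-2y_v\ge-2r^2-2r.$$

Hence the minimum is $-4r$ if $r\le1$, and $-2r^2-2r$ if $r\ge1$. The minimisers are of two kinds:

- $x_k=\pm u$, which occurs if and only if $\alpha\le0$ and gives $g_k=-2r\ge-2$;
- $x_k=\pm v$, which occurs if and only if $\alpha\ge0$ and gives $g_k=-2r^2-r\le-3$.

In both cases $x_j,x_l\in\{\pm u\}$. These vectors have sup norm $1/\sqrt2$, so the box has no effect.

Now suppose that the statement fails along a sequence $\delta\to0$. Pass to a subsequence on which $\alpha$ and $(x_j,x_k,x_l)$ converge. The triple is optimal when the other agents are held fixed, and its couplings to these agents tend to zero uniformly. Comparison with rescaled copies of $\pm u,\pm v$ shows that its limit is one of the minimisers above. These satisfy the required strict inequalities, which is a contradiction. ∎

The slope of the perturbation function thus jumps at a switch. The next lemma shows that this function is nearly affine around the radii of any inner minimiser. We write $\|\theta\|_\rho^2:=\sum_i(\rho+R_i)\theta_i^2$.

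**Lemma 8 (Two-sided contact).** *Let $x$ minimise $L_\rho(\cdot,\mu)$ over $\mathcal Z$. Put $\bar\theta_i:=\log\|x_i\|^2$, assume that $\|\bar\theta\|_\infty\le\theta_0$, and let $g_i:=\nabla_iJ_\omega(x)^\top\gamma_{x_i}'(0)$. Then $x$ attains $p_\omega(\bar\theta)$, and*

$$|p_\omega(\bar\theta+\theta)-p_\omega(\bar\theta)-g^\top\theta|\le C\|\theta\|_\rho^2\quad\text{for }\|\theta\|_\infty\le\theta_0. \tag{10}$$

*Proof.* The first claim holds because $L_\rho-J_\omega$ only depends on the radii. The trial point $(\gamma_{x_i}(\theta_i))_i$ gives the upper bound in (10). Optimality of $x$ along the same curves gives $\nabla\psi(\bar\theta)=-g$. Hence $|\mu_i|\le C(\rho+R_i)$, and so $|\partial_i^2\psi|\le C(\rho+R_i)$ on the relevant range. The lower bound follows from

$$p_\omega(\bar\theta+\theta)+\psi(\bar\theta+\theta)\ge p_\omega(\bar\theta)+\psi(\bar\theta).\qquad∎$$

At the centre of a switch the curve $\gamma_{x_k}$ is radial, so the two definitions of $g_k$ agree.

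### B. Probabilistic analysis

Different switches may interact through the rest of the network. The following packing argument needs no control of these interactions.

**Theorem 2 (Residual floor).** *Let $\rho\ge1$. With probability at least $1-e^{-cN/\rho}$, the following holds for all $\rho'\in[0,\rho]$ and all $\mu\in\mathbb R^N$. Every minimiser $x$ of $L_{\rho'}(\cdot,\mu)$ over $\mathcal Z$ satisfies*

$$\|h(x)\|>\frac c{\rho+R}. \tag{11}$$

*In particular, $\mathbb P(\rho^*\le\rho)\le e^{-cN/\rho}$.*

*Proof.* Adding $\frac{\rho-\rho'}2\|h(\cdot)-h(x)\|^2$ to $L_{\rho'}(\cdot,\mu)$ shows that $x$ also minimises $L_\rho$ for a suitable multiplier. It is therefore enough to treat $\rho'=\rho$.

Take a maximal family of three-vertex paths at mutual distance at least two. Their blocks are disjoint. Every vertex is within distance three of the family, which therefore has $n\ge cN$ members.

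For one member, with centre $k$, draw $\alpha_k$ uniformly from $[-1,1]$. Independently, draw $\sigma_k$ uniformly from the disc of radius $\delta$ around $\sigma^0$ in the hyperplane $v^\top H_{(k,k)}v=-2$. The map $(\alpha,\sigma)\mapsto T_{\alpha\mathbf 1_k}\sigma$ is a diffeomorphism from the product of $\mathbb R$ and this hyperplane onto a half-space. So $T_{\alpha_k\mathbf 1_k}\sigma_k$ has a bounded density with bounded support. The Gaussian law of the block is then a mixture in which this law has a fixed weight $\pi\ge c$.

Call the path *selected* if its block is drawn from that component. Condition on the set $\mathcal K$ of selected centres, on their $\sigma_k$, and on all data outside the selected blocks. The data are then $\omega(\alpha)$, with $\alpha$ uniform on $Q:=[-1,1]^{\mathcal K}$.

Let $c_0$ be a small constant and $\epsilon:=c_0/\rho$. For $s\in\{\pm1\}^{\mathcal K}$, let $Q_s$ be the set of $\alpha\in Q$ for which some $L_\rho(\cdot,\mu)$ has a minimiser $x$ with $\|h(x)\|\le c_0/(\rho+R)$ and with states $s$. The states are well defined by Lemmas 7 and 8. The sets $Q_s$ are measurable, being semi-algebraic in the variables $e^{\alpha_k/2}$.

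We claim that the translates $Q_s+\epsilon s$ are disjoint. Suppose that $\alpha+\epsilon s=\alpha'+\epsilon s'$, with $\alpha\in Q_s$ and $\alpha'\in Q_{s'}$, where $s$ and $s'$ differ in $m\ge1$ places. Put

$$\nu:=\alpha'-\alpha=\epsilon(s-s'),$$

extended by zero outside $\mathcal K$. Let $(p,\bar\theta,g)$ and $(p',\bar\theta',g')$ be the objects of Lemma 8 for the two instances.

We have $\omega(\alpha')=T_\nu\omega(\alpha)$. By Lemmas 4 and 7, the selected centres of a minimiser in (6) can be rescaled by $e^{\pm\nu_k/2}$ without leaving the box. So (7) gives $p'(\theta)=p(\theta+\nu)$ whenever $\theta$ and $\theta+\nu$ have sup norm at most $\delta$. For small $c_0$, it follows that

$$p'(\bar\theta')-p'(\bar\theta'-\nu)=p(\bar\theta'+\nu)-p(\bar\theta').$$

Apply (10) to both sides. The $R_i$ of the two instances agree up to a constant factor, and $R_k\le C$ for $k\in\mathcal K$. Hence

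$$(g-g')^\top\nu\le C\big(\|\nu\|_\rho^2+\|\bar\theta\|_\rho^2+\|\bar\theta'\|_\rho^2\big)\le C\Big(\rho\epsilon^2m+\frac{c_0^2}\rho\Big)\le Cc_0\,\epsilon m.$$

On the other hand, Lemma 7 gives $(g_k-g_k')\nu_k\ge\epsilon$ wherever $s_k\ne s_k'$, so that $(g-g')^\top\nu\ge\epsilon m$. This is impossible for small $c_0$, and the claim is proven.

On $Q_s$, Lemma 7 also gives $s_k\alpha_k<1/2$. For $\epsilon\le1/4$, all the translates therefore lie in $(1-\epsilon)Q$. Thus $\bigcup_sQ_s$ has conditional probability at most $(1-\epsilon)^{|\mathcal K|}$. Averaging over $\mathcal K$ gives the bound $(1-\pi\epsilon)^n\le e^{-cN/\rho}$.

Finally, if $\rho^*\le\rho$, then $z$ is an inner minimiser with zero residual, so (11) fails. ∎

*Remark 1.* Theorems 1 and 2 give (1). Theorem 2 also shows that $\mathbb E\rho^*=\infty$ for every $N\ge3$. Moreover, it covers every rule for updating the multipliers. With the stated probability, the outer loop of [1], run with exact inner minimisation and a tolerance $\eta\le c/(\rho+R)$, cannot stop before its penalty exceeds $\rho$.

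## VI. Limit law: Transport along the multipliers

In this section the graph is a chain and $b>1$, so that $\mathcal X$ is a product of spheres. By (7), $p_\omega(\theta)=V(T_\theta\omega)$ for $\|\theta\|_\infty\le\theta_0$. From now on, this formula defines $p_\omega$ on all of $\mathbb R^N$.

### A. Description of the transport

Write $T_\theta=\exp\sum_i\theta_iA_i$. The operator $A_i$ multiplies $H_{(i,i)}$ by $1$, the couplings of agent $i$ by $1/2$, and all other data by $0$. On $\Omega$, let

$$g:=\nabla p_\omega(0),\qquad W:=\nabla^2p_\omega(0),\qquad\zeta_i:=\langle\omega,A_i\omega\rangle-\operatorname{tr}A_i.$$

Then $g_i=\langle\phi(z),A_i\omega\rangle=-\mu_i^*$, $|g_i|\le R_i$ and $|\zeta_i|\le CR_i^2$. Furthermore, $W=W^0-Y$, where

$$W^0_{ij}:=\langle\phi(z),A_iA_j\omega\rangle,\qquad Y_{ij}:=\langle A_i\omega,SA_j\omega\rangle.$$

The matrix $W^0$ is tridiagonal with $|W_{ij}^0|\le R_i$, and $Y\succeq0$. The rate of the limit law will be given by

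$$\Xi:=\sum_i\xi_i,\qquad\xi_i:=W_{ii}+\mu_i^*\zeta_i. \tag{12}$$

For $t>0$, let $\mathcal A_t$ be the set of $\omega\in\Omega$ such that $t\|g\|_\infty<1$ and

$$p_\omega(\theta)\ge p_\omega(0)+g^\top\theta-\frac{\|\theta\|^2}{2t}\quad\text{whenever }\|\theta-tg\|_\infty\le1. \tag{13}$$

This is exactness of the penalty $1/t$, expressed in logarithmic variables. Define $\Phi_t(\omega):=T_{tg(\omega)}\omega$ and

$$\Lambda_t:=|\det(I+tW)|\,\det T_{tg}\,\exp\Big(\tfrac12\|\omega\|^2-\tfrac12\|T_{tg}\omega\|^2\Big). \tag{14}$$

**Lemma 9 (Transport identity).** *For every measurable $B\subset\mathcal A_t$,*

$$\mathbb E[1_B\Lambda_t]=\mathbb P(\Phi_t(B)).$$

*Almost every $\omega'$ with $tR(\omega')\le c$ has a preimage in $\mathcal A_t$, and this preimage satisfies $\|g\|_\infty\le CR(\omega')$.*

*Proof.* Given $\omega'$, consider

$$m(\omega'):=\min\Big\{\langle\omega',T_\theta\phi(y)\rangle+\frac{\|\theta\|^2}{2t}\ \Big|\ y\in\mathcal X,\ \|\theta\|_\infty\le1\Big\}.$$

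If $\omega\in\mathcal A_t$ and $\omega'=\Phi_t(\omega)$, completing the square in (13) shows that $\theta=-tg(\omega)$ is optimal. By Lemma 1, for almost every $\omega'$ all optimal pairs share the same $T_\theta\phi(y)$. Its $(i,i)$ component has trace $e^{\theta_i}$, so $\theta$ is unique. Hence $\omega=T_\theta\omega'$ is the only possible preimage.

Since $g_i(T_\theta\omega)=\partial_ip_\omega(\theta)$, we have $\langle\nabla g_i,A_j\omega\rangle=W_{ij}$. Therefore

$$D\Phi_t=T_{tg}\Big(I+t\sum_i(A_i\omega)\nabla g_i^\top\Big),\qquad\det D\Phi_t=\det T_{tg}\,\det(I+tW).$$

The identity follows from Lemma 3, applied to the Gaussian density.

Now let $tR(\omega')\le c$, and let $\theta$ be optimal. Replacing $\theta_i$ by zero shows that $\theta_i^2/(2t)\le CR(\omega')|\theta_i|$. So $\|\theta\|_\infty\le CtR(\omega')<1$. Put $\omega:=T_\theta\omega'$. For every minimiser $z$ of $J_\omega$, stationarity in $\theta$ gives

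$$\langle\phi(z),A_i\omega\rangle=-\theta_i/t.$$

Thus $\omega$ belongs to the semi-algebraic set $\Omega_1\supset\Omega$ on which these inner products do not depend on $z$. They extend $g$ to a semi-algebraic map on $\Omega_1$, and $\omega'=\Phi_t(\omega)$. By Lemma 2, $\Omega_1\setminus\Omega$ is a finite union of lower-dimensional manifolds on which $\Phi_t$ is $C^1$, so its image is a null set. For almost every such $\omega'$, we therefore have $\omega\in\Omega$. Optimality of $\theta$ is then exactly (13). ∎

### B. Asymptotic analysis

It remains to show that $\Lambda_t$ is nearly deterministic when $t$ is of order $1/N$. Let $S_{ee}$ be the diagonal block of $S$ associated with $H_e$. Let $\tau_e$ be the largest $\tau$ such that

$$J_\omega(y)-V\ge\frac\tau2\|\phi_e(y)-\phi_e(z)\|^2\quad\text{for all }y\in\mathcal X.$$

**Lemma 10 (Local tail bounds).** *Conditionally on all data other than $H_e$, and for all $t,M>0$,*

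$$\mathbb P(\tau_e<t)\le Ct,\qquad\mathbb P(\|S_{ee}\|_{\rm op}>M)\le CM^{-3/2}.$$

*Proof.* Fix the other data, and let $\Psi$ be the map of Lemma 5 with the single non-zero weight $w_e=t$. By Lemma 3, every event $B$ satisfies

$$\mathbb P(\Psi(B))\ge\mathbb E\big[1_B\det(I+tS_{ee})\,e^{-t\|H_e\|-t^2/2}\big].$$

As $\tau_e\ge t$ on the image of $\Psi$, taking for $B$ the whole space gives the first bound.

Next take $B=\{\|S_{ee}\|_{\rm op}>M\}$. Differentiating $\nabla V\circ\Psi=\nabla V$ gives $S_{ee}\circ\Psi=S_{ee}(I+tS_{ee})^{-1}$. So $t<1/\|S_{ee}\|_{\rm op}<t+1/M$ on $\Psi(B)$. Integrating the displayed inequality over $t\in[1,2]$ yields

$$1/M\ge M\,\mathbb E\big[1_Be^{-2\|H_e\|-2}\big].$$

By Hölder's inequality, $\mathbb P(B)\le(CM^{-2})^{3/4}(\mathbb Ee^{6\|H_e\|})^{1/4}$. ∎

**Lemma 11 (Law of large numbers).** *There is a constant $\kappa$, depending only on $d$, such that $\Xi/N\to\kappa$ in $L^1$. Moreover, $\|W\|/N\to0$ in probability.*

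*Proof. Step 1: moments.* Almost surely all $\tau_e$ are positive, so the reduced Hessian at $z$ is positive definite. With $\Pi:=\operatorname{diag}(I-z_iz_i^\top)$, define the block tridiagonal matrix

$$K:=\Pi\,\nabla_{xx}^2L_0(z,\mu^*)\,\Pi+I-\Pi\succ0,\qquad G:=K^{-1}.$$

The implicit function theorem gives

$$\langle\omega_1,S\omega_2\rangle=\nabla J_{\omega_1}(z)^\top\Pi G\Pi\,\nabla J_{\omega_2}(z). \tag{15}$$

Take $\omega_1=\omega_2$ with the single non-zero component $H_e=qz_i^\top$, where $e=(i,i)$ and $q\perp z_i$. This shows that $\|G_{ii}\|_{\rm op}\le1+\|S_{ee}\|_{\rm op}$. We also have $0\le Y_{ii}\le CR_i^2\sum_{e\ni i}\|S_{ee}\|_{\rm op}$. By Lemma 10 and Hölder's inequality, $Y_{ii}$ and $\xi_i$ are bounded in $L^{5/4}$, uniformly in $i$ and $N$.

*Step 2: weak edges.* Call an edge *$\beta$-weak* if $\|H_e\|\le\beta$. For an interval $I$, put $G^I:=(K_{II})^{-1}\preceq G_{II}$. Since $G$ is the inverse of $K$, for $j\in I$ we have

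$$G_{jk}=G^I_{jk}1_{k\in I}-\sum G^I_{jm}K_{mm'}G_{m'k}.$$

The sum runs over the at most two edges with $m\in I$ and $m'\notin I$. If these edges are $\beta$-weak, then

$$\|G_{jk}-G^I_{jk}1_{k\in I}\|_{\rm op}\le2\beta\max_n\|G_{nn}\|_{\rm op}^2, \tag{16}$$

where $n$ ranges over $j$, $k$ and the ends of these edges. If $I$ is chosen as a function of the coupling matrices, Lemma 10 shows that the maximum in (16) is bounded in probability, uniformly in that choice.

*Step 3: the norm of $W$.* For fixed $\beta$, a $\beta$-weak edge separates $j$ and $k$ with probability tending to one as $|j-k|\to\infty$. By (15) and (16), $G_{jk}$ and $Y_{jk}$ then tend to zero in probability, uniformly in $N$. Since $Y_{jk}^2\le Y_{jj}Y_{kk}$, for every $M$ we have

$$\|Y\|^2\le\sum_{j,k}\min\{Y_{jk}^2,M^2\}+2\operatorname{tr}Y\sum_iY_{ii}1_{Y_{ii}>M}.$$

For fixed $M$, the first sum has mean $o(N^2)$. By Step 1, $\operatorname{tr}Y$ has mean at most $CN$, and the last sum has mean at most $CNM^{-1/4}$. Thus $\|Y\|/N\to0$ in probability. As $\mathbb E\|W^0\|^2\le CN$, the same holds for $W$.

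*Step 4: locality of the minimiser.* Let $L<i\le N-L$. A tilde marks the quantities of the sub-chain $[i-L,i+L]$ with the same data. In Steps 4 and 5, limits are in probability as $L\to\infty$, uniformly in $i$ and $N$.

Fix an integer $\ell$ and $\beta'>0$. With probability tending to one, the sub-chain contains an interval $I'\supset[i-\ell,i+\ell]$ bounded by two $\beta'$-weak edges. Let $J_{I'}$ collect the cost terms inside $I'$. Optimality of $\tilde z$ gives $J_{I'}(\tilde z)\le J_{I'}(z)+4\beta'$. Replacing $z$ by $\tilde z$ on $I'$ thus raises $J_\omega$ by at most $8\beta'$. Therefore

$$\|\phi_e(\tilde z)-\phi_e(z)\|^2\le16\beta'/\tau_e\quad\text{for all }e\text{ inside }[i-\ell,i+\ell].$$

As $\beta'$ is arbitrary, Lemma 10 and (3) show that $\tilde z_j-z_j\to0$ for $|j-i|\le\ell$, after a possible change of sign of $\tilde z$.

*Step 5: locality of $\xi_i$.* Fix $\beta>0$. Choose $\ell$ so large that, with probability at least $1-\beta$, two $\beta$-weak edges inside $[i-\ell,i+\ell]$ enclose $\{i-1,i,i+1\}$. On this event, let $I$ be the interval between the nearest such edges. Step 4 gives $\tilde K_{II}-K_{II}\to0$. By Step 1, the inverses of these matrices are bounded in probability, so $\tilde G^I-G^I\to0$.

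Apply (16) to both chains and let $\beta\to0$. This gives $\tilde G_{jk}-G_{jk}\to0$ for $j,k\in\{i-1,i,i+1\}$. By (15), $\xi_i$ is a polynomial in these blocks, in $z_{i-1},z_i,z_{i+1}$ and in the data of agent $i$. Hence $\tilde\xi_i-\xi_i\to0$. By Step 1, the convergence also holds in $L^1$.

*Step 6: averaging.* For fixed $L$, the $\tilde\xi_i$ form a stationary, finitely dependent, integrable sequence. Its averages converge in $L^1$ to its mean $\kappa_L$. By Step 5, $\limsup_N\mathbb E|\Xi/N-\kappa_L|$ tends to zero as $L\to\infty$. So $(\kappa_L)$ is a Cauchy sequence, and $\Xi/N$ converges in $L^1$ to its limit. ∎

The transport identity can now be evaluated.

**Theorem 3 (Limit law of the exact penalty).** *On the chain with $b>1$, the constant $\kappa=\lim_N\mathbb E\,\Xi/N$ is positive, and for every $s>0$,*

$$\lim_{N\to\infty}\mathbb P(\rho^*\le N/s)=e^{-\kappa s}.$$

*Proof.* Let $t:=s/N$ and

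$$\mathcal B_M:=\Big\{R\le M\sqrt{\log N},\ \ \sum_iR_i^3\le M^3N\Big\}.$$

Fix $M$ so large that $\mathbb P(\mathcal B_M)\to1$. By Lemma 9, for large $N$ the set $\Phi_t(\mathcal A_t\cap\mathcal B_{2M})$ contains almost all of $\mathcal B_M$. Hence

$$\mathbb E[1_{\mathcal A_t\cap\mathcal B_{2M}}\Lambda_t]\to1. \tag{17}$$

On $\mathcal B_{2M}$, expanding $\|T_{tg}\omega\|^2$ in (14) gives

$$\Lambda_t=|\det(I+tW)|\exp\Big(t\sum_i\mu_i^*\zeta_i+O(t^2NR^4)\Big).$$

When $t\|W\|\le1/2$, we have $\log\det(I+tW)=t\operatorname{tr}W+O(t^2\|W\|^2)$. By Lemma 11, it follows that $\Lambda_t\to e^{\kappa s}$ in probability.

On $\mathcal A_t$, the inequality (13) forces $I+tW\succeq0$, so that

$$0\le\det(I+tW)\le e^{t\operatorname{tr}W}\le e^{t\sum_iR_i}.$$

The integrand in (17) is therefore bounded uniformly in $N$. We conclude that

$$\mathbb P(\mathcal A_{s/N})\to e^{-\kappa s}\quad\text{for every }s>0. \tag{18}$$

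It remains to return from logarithmic variables. Let $\rho:=N/s$ and $\omega\in\Omega\cap\mathcal B_M$. If $x$ minimises $L_\rho(\cdot,\mu^*)$, replacing $x_i$ by a nearest unit vector shows that $|h_i(x)|\le CR/\rho$. For large $N$, (5) is thus equivalent to

$$p_\omega(\theta)-p_\omega(0)\ge\sum_i\Big[g_i(e^{\theta_i}-1)-\frac\rho2(e^{\theta_i}-1)^2\Big]\quad\text{for }\|\theta\|_\infty\le N^{-1/2}.$$

On this cube, the right-hand side equals $g^\top\theta-(1+o(1))\frac\rho2\|\theta\|^2$, uniformly. Similarly, a worst violator of (13) has $\|\theta\|_\infty\le CtR$, as one sees by replacing $\theta_i$ by zero. So (13) only needs to be checked on the same cube. For fixed $\varepsilon\in(0,1)$ and large $N$, we obtain, within $\Omega\cap\mathcal B_M$,

$$\mathcal A_{(1+\varepsilon)s/N}\subset\{\rho^*\le N/s\}\subset\mathcal A_{(1-\varepsilon)s/N}.$$

The limit follows from (18) by letting $\varepsilon\to0$. Theorem 2 then gives $\kappa>0$. ∎

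*Remark 2.* With $\mu=\mu^*$, the Hessian of $p_\omega+\psi$ at zero is $W+\operatorname{diag}(\mu^*)+\rho I$. Hence $z$ is a strict local minimiser of $L_\rho(\cdot,\mu^*)$ as soon as $\rho>\|W\|+R$, and this quantity is $o(N)$ in probability. The linear growth of $\rho^*$ is therefore not caused by a lack of local convexity. Nevertheless, its limit law is determined by the local quantity (12).

## VII. Example

Consider a chain of three agents with data $T_{\alpha\mathbf 1_2}\sigma^0$, where $\alpha\neq0$ is small. The proof of Lemma 7 gives, for small $\theta$,

$$p_\omega(\theta\mathbf 1_2)=\min\big\{-4e^{(\alpha+\theta)/2},\ -2e^{\alpha+\theta}-2e^{(\alpha+\theta)/2}\big\}.$$

The slope falls from $-2$ to $-3$ at $\theta=-\alpha$. Testing (5) at $\theta=-2\alpha$ shows that an exact penalty must satisfy $2\rho\alpha^2\ge(1+o(1))|\alpha|$. Thus

$$\rho^*\ge\frac{1+o(1)}{2|\alpha|}\quad\text{as }\alpha\to0.$$

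This illustrates the scale in (1): a random network contains a number of switches proportional to $N$, and the best balanced one has $|\alpha|$ of order $1/N$.

The experiments of [1] use $d=3$, $a=\sqrt2$ and $b=1.2$, so that $b/a\approx0.85$. With Gaussian data, Theorems 1 and 2 apply to these values. Theorem 3 does not, because the scaling (7) moves active bounds. The limit law with active bounds, or on general networks, is not established here.
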